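# Zero-crossing reset control of lag chains: convergent reset intervals and an exact gain margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reset intervals of a zero-crossing reset control system can be chaotic already with a third-order plant. It is shown that this cannot happen when the plant and a full reset controller have real poles and no zeros. The setting is negative feedback, any plant order $p\ge2$, no exogenous inputs, and a sufficiently small minimum dwell-time. Every solution that keeps resetting and never vanishes converges, after normalization, to one of at most $\lfloor p/2\rfloor$ oscillating modes. Global asymptotic stability is decided by the real poles of the base closed loop together with at most one of these modes. If no open-loop pole is positive, the stabilizing gains are exactly those below a critical value. If, moreover, the controller is of first order and the loop has at most one integrator, this value exceeds half the critical gain of the base system, and the ratio of the two can be arbitrarily large.

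*Notation*: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm or its induced norm, and $\|\cdot\|_2$ is the $L^2$ norm. The imaginary unit is $\mathrm i$. Signals are right-continuous, with left limits $x(t^-)$. Vector inequalities are entrywise, and $f\propto g$ means that $f$ is a positive multiple of $g$. A half-line is an interval $(t_0,\infty)$.

## 1. Introduction

The Clegg integrator [2] and the first order reset element (FORE) [3] are linear controllers whose state is cleared when the error crosses zero. Necessary and sufficient stability conditions are known for reset loops with plants of order one [4] and two [5, 6]. For higher orders, the standard tools are sufficient conditions: the $H_\beta$ condition [7], its frequency-domain versions [8], and matrix inequalities over a range of reset intervals [9, 1]. These can be restrictive. With a Clegg integrator, for instance, the test in [8] requires a loop of relative degree two.

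Baños and Barreiro [1] introduced an *angle map*, which sends the direction of an after-reset state to minus the direction of the next one. Their eigenvalue test [1, Prop. 4.2, Cor. 4.3] assumes that finitely many periodic orbits attract all orbits of this map. They check this case by case for maps of the circle. They also exhibit chaotic reset intervals, for the FORE $1/(s+1)$ with the plant $(s+5)/(s^3+s^2+4.3s-3.5)$.

That plant has a zero and complex poles. This suggests a question: *is there a pole-zero pattern that excludes chaos, and makes an eigenvalue test exact, for every order and every gain?*

It is shown here that real poles and no zeros form such a pattern. For full reset, negative feedback, plant order $p\ge2$, no exogenous inputs and a small enough minimum dwell-time, the results are the following.

- The angle map has at most $\lfloor p/2\rfloor$ fixed points, and each of its infinite orbits converges to one of them (Theorem 4.5).
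- The exact growth rate, and hence stability, is determined by the real poles of the base closed loop and one explicitly given solution (Theorem 5.1).
- If no open-loop pole is positive, stability holds exactly below a critical gain. With a first-order controller and at most one integrator, a base gain margin of two guarantees stability of the reset loop (Theorem 5.6).
- For a Clegg integrator, the describing function can underestimate the critical gain by an arbitrarily large factor (Proposition 5.8).

The main tool is the count of sign changes used by Mallet-Paret and Smith for monotone cyclic feedback systems [10]. Their theory concerns smooth flows. The observation that extends it is Lemma 3.2: under the zero-crossing law, the count does not increase along the *difference* of two solutions, even though they reset at different instants.

Two further ideas are borrowed. Comparing a solution with a shifted copy of itself comes from the study of rotating waves [11], and the order used in Section 5.2 is the likelihood ratio order of total positivity [12]. Related questions have been studied for other hybrid loops, including discrete-time relay feedback [13], event-triggered control [14] and pulse-modulated lag chains [15].

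### 1.1. Background: sign variations

For a vector $v\in\mathbb R^n$ with no zero entries, let $Z(v)$ be the number of sign changes in $(-v_n,v_1,\dots,v_n)$. This number is odd and locally constant. For any $v\ne0$, let $Z^-(v)$ and $Z^+(v)$ be the least and greatest values of $Z$ obtained by replacing the zero entries with nonzero numbers. Put $Z^-(0)=0$. Two elementary properties will be used.

- **(Z1)** $Z^-$ is lower semicontinuous and can be computed by deleting the zero entries. It is at most the number of nonzero entries, and it does not increase when entries are set to zero.
- **(Z2)** If $v\ne0$ has two cyclically consecutive zero entries, then $Z^+(v)\ge Z^-(v)+2$. If it has $l$ consecutive zero entries, then $Z^+(v)\ge l$.

### 1.2. Organization of the paper

Section 2 defines the system and its modes. Section 3 studies sign variations under resets, and Section 4 proves convergence of the reset intervals. Section 5 treats stability and the gain margin.

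## 2. The closed-loop reset control system

### 2.1. The time-regularized model

Fix $r\ge1$, $p\ge2$, $n=r+p$, a vector $a\in\mathbb R^n$ and a gain $k>0$. The base controller and the plant are
$$R(s)=\frac{k}{\prod_{i\le r}(s+a_i)},\qquad P(s)=\frac1{\prod_{i>r}(s+a_i)} .$$
Poles may be repeated or unstable. All controller states are reset. The case $r=1$ is a FORE, which is a Clegg integrator if $a_1=0$.

Full reset does not depend on the choice of minimal realizations, so the base closed loop $\dot x=Ax$ is taken to be
$$\dot x_i=-a_ix_i+x_{i-1}\quad(1\le i\le n),\qquad x_0:=ke,\qquad e=Cx=-x_n. \tag{1}$$
The pair $(A,C)$ is observable, and the characteristic polynomial is $\chi(s)=\prod_i(s+a_i)+k$. With $A_R=\operatorname{diag}(0_r,I_p)$, $q\in\{1,-1\}$ and a minimum dwell-time $\tau_m>0$, the model of [1] is
$$\mathcal H^{cl}_\tau:\quad\begin{cases}\dot x=Ax,\ \ \dot\tau=1, & qe\le0\ \text{ or }\ \tau\le\tau_m,\\ x^+=A_Rx,\ \ q^+=-q,\ \ \tau^+=0,& qe\ge0\ \text{ and }\ \tau\ge\tau_m.\end{cases}$$

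Solutions are maximal solutions in the sense of [16], and they exist for all $t\ge0$. Stability refers to the set $\mathcal A_0=\{0\}\times\{1,-1\}\times[0,\infty)$. The reset instants are $t_1<t_2<\cdots$, and the reset intervals are $\Delta_j=t_{j+1}-t_j\ge\tau_m$.

Since $p\ge2$, both $e$ and $\dot e=a_nx_n-x_{n-1}$ are continuous. Since $q$ alternates, every interval $[t_j,t_{j+1}]$ contains a zero of $e$. If $\Delta_j>\tau_m$, then $e(t_{j+1})=0$.

If the controller states start from zero and $e$ does not change sign, then variation of constants gives
$$x_i\,e\ge0\qquad(1\le i\le r). \tag{2}$$

### 2.2. Oscillating modes and real modes

Let $\Sigma=\{z: A_Rz=z,\ z_{n-1}=1,\ z_n=0\}$. An *oscillating mode* is a point $z\in\Sigma$ for which there are $T,\mu>0$ with
$$(e^{At}z)_n>0\quad(0<t<T),\qquad A_Re^{AT}z=-\mu z .$$
Its *exponent* is $\sigma=(\log\mu)/T$. Its *path* is the function $w$ on $\mathbb R$ with $w(t)=e^{At}z$ on $[0,T)$ and $w(t+T)=-\mu w(t)$. If $T\ge\tau_m$, the mode is a fixed point of the angle map, and $-\mu$ is the eigenvalue tested in [1].

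An eigenvector $v$ of $A$ with eigenvalue $\lambda$ satisfies $v_{i-1}=(\lambda+a_i)v_i$, where $v_0=-kv_n$. It therefore has no zero entries and is unique up to scale. If it is real, $Z(v)$ is the number of open-loop poles $-a_i$ to the right of $\lambda$. A real eigenvector is called a *real mode* if it satisfies (2). Equivalently, all controller poles lie to the left of $\lambda$.

The *level* of a mode is its value of $Z^-$, and modes of level one are called *slow*. Thus a slow real mode exists exactly under the following condition.

**Condition N.** $\chi$ has a real root with exactly one open-loop pole to its right, counting multiplicity, and that pole belongs to the plant.

## 3. Sign variations under resets

### 3.1. Solutions and their differences

The first lemma is classical [10]. Its short proof is included.

**Lemma 3.1.** *Let $v\ne0$. For small $\varepsilon>0$, the vectors $e^{\pm A\varepsilon}v$ have no zero entries, $Z(e^{-A\varepsilon}v)=Z^+(v)$, and $Z(e^{A\varepsilon}v)=Z^-(v)$. Consequently $Z^+(e^{At}v)\le Z^-(v)$ for all $t>0$.*

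*Proof.* Extend (1) to all integer indices by $x_{i-n}=-kx_i$ and $a_{i-n}=a_i$. If $v_i\ne0$ and $v_{i+1}=\dots=v_{i+l}=0$, then $x_{i+l}(t)=v_it^l/l!+O(t^{l+1})$. For small $t>0$ the vanishing entries copy the preceding sign, which minimizes the count. For small $t<0$ they alternate, which maximizes it. Applying this at every instant gives the last claim. $\square$

A *reset path* is a function that satisfies $\dot x=Ax$ outside a locally finite set of reset instants, at which $x(t)=A_Rx(t^-)$. Such a path

- is *admissible* if $e$ has a zero in the closed interval between any two consecutive resets;
- is *exact* if its resets are precisely the zeros of $e$, these zeros are simple (that is, $x_{n-1}\ne0$ there), and (2) holds throughout;
- has *level* $m$ on an interval if $Z^-(x(t))=m$ on that interval.

Solutions to $\mathcal H_\tau^{cl}$ are admissible. Exact paths are admissible, never vanish, and remain exact under time shifts and multiplication by nonzero numbers. The path of an oscillating mode is exact, and so is $e^{\lambda t}v$ for a real mode.

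**Lemma 3.2.** *Let $d$ be a reset path, or the difference of two exact paths. Then $Z^-(d(t))$ is nonincreasing. If $d(t_0^-)\ne0$ has two cyclically consecutive zero entries, then $Z^-(d(s))\ge Z^-(d(t_0))+2$ for all $s<t_0$.*

*Proof.* Between jumps, Lemma 3.1 applies. A jump $d(t)=A_Rd(t^-)$ does not increase $Z^-$, by (Z1). This covers reset paths and simultaneous resets.

Now let $d=x-\tilde x$, and suppose that only $x$ resets at $t$. Then $e(t)=0\ne\tilde e(t)$, so
$$-d_n(t)=-\tilde e(t)\ne0,\qquad d_i(t)=-\tilde x_i(t)\quad(i\le r).$$
By (2) for $\tilde x$, each of $d_1(t),\dots,d_r(t)$ is zero or has the sign of $-d_n(t)$. These entries contribute no sign change. Hence
$$Z^-(d(t))=Z^-(A_Rd(t^-))\le Z^-(d(t^-)).$$
The case in which only $\tilde x$ resets is symmetric. The last claim follows from Lemma 3.1 and (Z2). $\square$

In particular, once $d$ vanishes it stays zero. Every reset path on a half-line eventually has a constant level, and the path of an oscillating mode has a constant level on $\mathbb R$. After a reset with $e=0$, at most $p-1$ entries are nonzero, so $Z^-\le p-1$ from then on.

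### 3.2. Time regularization is eventually inactive

**Lemma 3.3.** *Let $\ell=1/(2\|A\|_\infty)$. There are $\eta,\delta>0$, independent of $\tau_m$, such that the following hold.*

*(a) If a reset path resets at $t_0$ and $x(t_0)\neq0$, then $e$ has at most $p-1$ zeros in $[t_0,t_0+\ell]$. Hence a nonvanishing admissible path has fewer than $2p$ resets in any interval of length $\ell$.*

*(b) If an admissible path has level $m$ on $[t-1,t+1]$, with $1\le m\le p-1$, then*
$$|x_{n-1}(t)|+|x_n(t)|\ge\eta\sup_{|s-t|\le1/2}\|x(s)\| . \tag{3}$$
*If also $e(t)=0$, this zero is simple and no other zero is at distance less than $\delta$.*

*(c) If such a path has level $m$ on a half-line, every limit point of $x(t)/\|x(t)\|$ as $t\to\infty$ has $Z^-=m$.*

*Proof.* (a) Suppose there are $p$ zeros. Apply Rolle's theorem to $e^{a_it}x_i$ for $i=n,\dots,r+2$. It shows that every plant state has a zero in the interval. Controller states vanish at every reset. So the supremum $M$ of $\|x\|_\infty$ on the interval satisfies $M\le\ell\|A\|_\infty M=M/2$, a contradiction. For an admissible path, $2p$ resets would give $p$ disjoint intervals, each containing a zero.

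(b), (c) Take any sequence $x^l$ of admissible paths of level $m$ on $[-1,1]$. By (a), along a subsequence the number of resets is constant and the reset instants converge to the points of a finite set $S$. Choose $s_0\in(-1,-1/2)\setminus S$, normalize by $\|x^l(s_0)\|=1$, and assume that $x^l(s_0)$ converges.

Since $A_R^2=A_R$, the paths converge on $[s_0,1)\setminus S$ to a reset path $w$ with resets in $S$. Along a further subsequence, $x^l(0)$ converges to $w(0^-)$ or to $w(0)$.

If $t\notin S$ and $w(t)$ has no zero entries, then $Z(w(t))=m$. By Lemma 3.1, $Z^+(w(t^-))=m<p$ whenever $t>s_0$ and $w(t^-)\ne0$. By (Z2), the plant entries of such a vector do not all vanish. Therefore no reset sends $w$ to zero, and
$$m=Z^-(w(0))\le Z^-(w(0^-))\le Z^+(w(0^-))=m .$$
Thus both possible limits of $x^l(0)$ have $Z^-=m$. By (Z2), their last two entries do not both vanish. Since $\|x^l\|\le e^{2\|A\|}$ on $[s_0,1]$ and the sequence was arbitrary, (3) and (c) follow.

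Finally, let $M$ be the supremum in (3). At a zero, $|\dot e(t)|\ge\eta M$, while $\dot e$ is $\|A\|^2M$-Lipschitz within distance $1/2$. Take $\delta=\min\{1/2,\eta/\|A\|^2\}$. $\square$

**Proposition 3.4.** *Let $0<\tau_m<\min\{\ell/(2p),\delta\}$. Every solution to $\mathcal H^{cl}_\tau$ that has infinitely many resets and never vanishes is an exact path of constant level on some half-line.*

*Proof.* By Lemma 3.3(a), infinitely many $\Delta_j$ exceed $\tau_m$. The resets ending these intervals occur at $e=0$, so the eventual level is at most $p-1$. By Lemma 3.3(b), all late zeros of $e$ are simple and at least $\delta$ apart.

Take a large $j$ with $\Delta_j>\tau_m$. Just before $t_{j+1}$, $qe<0$. At $t_{j+1}$ both $q$ and $e$ change sign, so $qe<0$ until the next zero. By then the timer exceeds $\tau_m$, and the sign change of $e$ forces a reset. Induction and (2) complete the proof. $\square$

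## 4. Convergence of the reset intervals

### 4.1. Solutions without zero crossings

**Lemma 4.1.** *If $v\ne0$ and $Ce^{At}v$ does not change sign on $[0,\infty)$, then*
$$e^{At}v=t^le^{\lambda t}(u+o(1))$$
*for some integer $l\ge0$ and some real eigenpair $(\lambda,u)$. If also $A_Rv=v$, then $u$ is a real mode of level at most $Z^-(v)$.*

*Proof.* The Jordan form gives $e^{At}v=t^le^{\lambda t}\big(\sum_\nu u_\nu e^{\mathrm i\omega_\nu t}+o(1)\big)$, with distinct $\omega_\nu$ and eigenvectors $u_\nu$. Each $Cu_\nu$ is nonzero. If no $\omega_\nu$ were zero, the leading term of the error would be a nonzero trigonometric polynomial of mean zero, and the error would change sign. So $\chi(\lambda)=0$.

The product $\prod_i|\lambda+\mathrm i\omega+a_i|$ increases strictly with $|\omega|$, so no other eigenvalue has real part $\lambda$. This proves the expansion. The last claim follows from (2) and Lemma 3.1. $\square$

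**Lemma 4.2.** *If there is a real mode of level $m$, then no exact path of level $m$ on a half-line has infinitely many resets.*

*Proof.* Let $(\lambda,v)$ be the real mode, with $v_n=1$. There are open-loop poles on both sides of $\lambda$, and $\chi=k>0$ at the nearest pole on each side. Hence $\chi$ has a second root between these poles, counting multiplicity.

If there are two distinct roots $\lambda_-<\lambda_+$, put $x^\pm(t)=e^{\lambda_\pm t}v^\pm$, using eigenvectors with last entry one. Otherwise put $x^-(t)=e^{\lambda t}v$ and $x^+(t)=e^{\lambda t}(tv+v')$, where $(A-\lambda I)v'=v$. In both cases the directions of $x^\pm$ converge to vectors with the sign pattern of $v$. So on a half-line, $x^\pm$ are exact paths of level $m$ without resets, and $x^+_n/x^-_n\to\infty$.

Suppose that $x$ is an exact path of level $m$ with infinitely many resets. Choose $\tilde x=x^-$ if $x_n/x_n^-$ is unbounded, and $\tilde x=x^+$ otherwise. Let $s_j\in(t_j,t_{j+1})$ maximize $|x_n/\tilde x_n|$, and put $c_j=x_n(s_j)/\tilde x_n(s_j)\neq0$. Along a subsequence, to which the rest of the proof is restricted, either $|c_j|\to\infty$ or $c_j\to0$.

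At $s_j$, the last entry of $d^j=x-c_j\tilde x$ has a double zero, so $d^j_{n-1}=d^j_n=0$ there. Also $d^j(s_j)\ne0$, since $x_n$ has later zeros.

Fix a late instant $t_0$ at which $x$ and $\tilde x$ have no zero entries. Then fix $j$ so large that $s_j>t_0$ and one of the two terms dominates in $d^j(t_0)$, giving $Z(d^j(t_0))=m$. By Lemma 3.2,
$$Z^-(d^j(t))\le m-2\qquad(t\ge s_j).$$

On the other hand, (3) shows that $\|x(s_l)\|/\|\tilde x(s_l)\|$ lies between two positive constant multiples of $|c_l|$. One of the two terms therefore dominates in $d^j(s_l)$ as $l\to\infty$. By Lemma 3.3(c) and lower semicontinuity, $Z^-(d^j(s_l))\ge m$ for large $l$. This is a contradiction. $\square$

### 4.2. The limit of the reset interval sequence

**Proposition 4.3.** *Distinct oscillating modes have distinct exponents, and the one with the larger exponent has the strictly smaller level.*

*Proof.* Let $z\ne\tilde z$ be oscillating modes with paths $w,\tilde w$, levels $m,\tilde m$ and exponents $\sigma\ge\tilde\sigma$. Put $d=w-\tilde w$ and $m_0=Z^-(z-\tilde z)$. Since $d(0)\ne0$ and $d_{n-1}(0)=d_n(0)=0$, Lemma 3.2 gives
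$$Z^-(d(t))\ge m_0+2\quad(t<0),\qquad Z^-(d(t))\le m_0\quad(t\ge0). \tag{4}$$
Choose $s<0$ that is not a reset instant of either path, and at which $w$, $\tilde w$ and $d$ have no zero entries.

Suppose $\sigma=\tilde\sigma$. There are $L_j\to\infty$ whose distances to $2T\mathbb Z$ and to $2\tilde T\mathbb Z$ both tend to zero. Then $e^{-\sigma L_j}d(s+L_j)\to d(s)$, which contradicts (4).

Hence $\sigma>\tilde\sigma$. As $j\to\infty$,
$$(-\mu)^{-j}d(s+jT)\to w(s),\qquad(-\tilde\mu)^{j}d(s-j\tilde T)\to-\tilde w(s).$$
By (4), $m\le m_0$ and $\tilde m\ge m_0+2$. $\square$

**Proposition 4.4.** *Let $x$ be an exact path of level $m$ on a half-line, with infinitely many resets. Then there is an oscillating mode $z$ of level $m$, and*
$$\frac{x(t_j)}{x_{n-1}(t_j)}\to z,\qquad\Delta_j\to T,\qquad\frac{\|x(t_{j+1})\|}{\|x(t_j)\|}\to\mu . \tag{5}$$

*Proof.* Put $c_j=x_{n-1}(t_j)$. By Lemma 3.3(b), every subsequence has a further subsequence along which
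$$x(t_j)/c_j\to z\in\Sigma,\qquad x(t_j^-)/c_j\to z^-,\qquad\Delta_j\to T\in[\delta,\infty].$$
For finite $t\in[0,T]$, the vector $e^{At}z$ is a limit of multiples of $x(s)$ with $s\to\infty$. It satisfies (2), and its last entry is nonnegative. By Lemma 3.3, it has $Z^-=m$ and its last two entries do not both vanish.

If $T=\infty$, the eigenvector given by Lemma 4.1 is a real mode of level $m$, contrary to Lemma 4.2. So $T<\infty$. The zeros of $(e^{At}z)_n$ in $[0,T]$ are simple, so they are exactly $0$ and $T$. Hence $A_Re^{AT}z=-\mu z'$ for some $\mu>0$ and $z'\in\Sigma$.

Consider $d(t)=x(t+T)+\mu x(t)$, which is a difference of two exact paths. The vector $v=e^{AT}z+\mu z^-$ satisfies
$$v_{n-1}=v_n=0,\qquad A_Rv=\mu(z-z').$$
For fixed $\varepsilon\in(0,\delta)$, along the subsequence,
$$d(t_j-\varepsilon)/c_j\to e^{-A\varepsilon}v,\qquad d(t_j+\varepsilon)/c_j\to e^{A\varepsilon}A_Rv .$$

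Suppose $z\ne z'$, and take $\varepsilon$ small. By Lemma 3.1, both limits have no zero entries, and their counts are $Z^+(v)$ and $Z^-(A_Rv)$. By (Z1) and (Z2), the first exceeds the second. Thus $Z^-(d(t))$ drops infinitely often, which is impossible for a nonincreasing nonnegative integer.

Therefore $z=z'$ is an oscillating mode of level $m$. By Proposition 4.3 it does not depend on the subsequence, and (5) follows. $\square$

**Theorem 4.5.** *For every $r\ge1$, $p\ge2$, $a\in\mathbb R^n$ and $k>0$ there is $\tau^*>0$ such that, for $0<\tau_m\le\tau^*$:*

1. *There are at most $\lfloor p/2\rfloor$ oscillating modes, and each generates a solution to $\mathcal H^{cl}_\tau$.*
2. *Every solution has finitely many resets, or reaches $x=0$ in finite time, or satisfies (5) for some oscillating mode.*
3. *A slow oscillating mode exists if and only if Condition N fails. In that case it is the limit (5) of the solution from $x=(0,\dots,0,1,0)$, $q=1$, $\tau=0$.*

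*Proof.* Take $\tau^*<\min\{\ell/(2p),\delta\}$. Levels of oscillating modes are odd, at most $p-1$, and distinct by Proposition 4.3. Each mode has $T\ge\delta$ by Lemma 3.3(b). This proves 1. Item 2 follows from Propositions 3.4 and 4.4.

Under Condition N, Lemma 4.2 excludes a slow oscillating mode. Suppose that Condition N fails. Start from the stated point, which has $Z^-=1$, and reset at every later zero of $e$. Then $Z^+(x(t^-))=1$ for $t>0$, so these zeros are simple by (Z2). They do not accumulate, by Lemma 3.3(a).

The result is an exact path of level one on $(0,\infty)$. It has infinitely many resets, since otherwise Lemma 4.1 would give a slow real mode. Proposition 4.4 now applies. The reset intervals of this path are bounded away from zero, so after reducing $\tau^*$ it is the solution from the stated point. $\square$

Consequently, every infinite orbit of the angle map converges to a fixed point. There are no orbits of higher period and no chaotic sequences of reset intervals.

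## 5. Stability analysis

Let $\lambda^*$ be the largest real root of $\chi$, and let $\sigma_1=\sigma_1(a,k)$ be the exponent of the slow oscillating mode. Either quantity is set to $-\infty$ if it does not exist. By Theorem 4.5, at least one is finite.

Two changes of variables will be used. Both preserve levels.

- *Shift.* Replacing $x$ by $e^{-\gamma t}x$ changes each $a_i$ to $a_i+\gamma$. It keeps the reset instants and lowers all exponents by $\gamma$.
- *Time scaling.* Replacing $x_i(t)$ by $\kappa^{-i}x_i(\kappa t)$, with $\kappa>0$, changes $(a,k,T,\sigma)$ to $(\kappa a,\kappa^nk,T/\kappa,\kappa\sigma)$.

### 5.1. A necessary and sufficient condition

**Theorem 5.1.** *Let $0<\tau_m\le\tau^*$ and $\gamma^*=\max\{\lambda^*,\sigma_1\}$. For every $\gamma>\gamma^*$ there is $M$ such that all solutions satisfy $\|x(t)\|\le Me^{\gamma t}\|x(0)\|$. For some solution, $e^{-\gamma^*t}\|x(t)\|$ is bounded away from zero. In particular, $\mathcal A_0$ is globally asymptotically stable for $\mathcal H_\tau^{cl}$ if and only if $\gamma^*<0$.*

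*Proof.* A real eigenvector generates a solution without resets when $q$ is chosen so that $qe<0$. The slow oscillating mode also generates a solution. One of these attains $\gamma^*$.

Next, every oscillating mode has $\sigma\le\gamma^*$. If a slow one exists, this is Proposition 4.3. Otherwise there is a slow real mode $(\lambda,v)$, and the path $w$ of any oscillating mode has level at least three. If $\sigma>\lambda$, then $w(t)-e^{\lambda t}v$ has count one for very negative $t$ and count at least three for some large $t$. This contradicts Lemma 3.2.

Fix $\gamma>\gamma^*$. By Theorem 4.5, and by Lemma 4.1 when there are finitely many resets, $e^{-\gamma t}x(t)\to0$ for every solution. Apply the shift, so that every solution tends to zero. It remains to find a uniform bound.

There is $L$ such that every solution satisfies $\|x(t)\|\le\|x(0)\|/2$ for some $t\le L$. Otherwise there would be solutions $x^l$ with $\|x^l(0)\|=1$ and $\|x^l\|>1/2$ on $[0,l]$. Their initial timer values may be replaced by $\min\{\tau,\tau_m\}$. Along a subsequence the initial points converge, and each reset instant converges in $[0,\infty]$. Resets are at least $\tau_m$ apart and the flow and jump sets are closed, so the limit is a solution. It does not tend to zero, a contradiction.

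Restarting at each halving instant gives $\|x(t)\|\le e^{\|A\|L}\|x(0)\|$ for the shifted system. $\square$

### 5.2. Comparison of periodic solutions

A slow oscillating mode is called *neutral* if its exponent is zero. Every slow oscillating mode becomes neutral after a shift. This subsection compares neutral modes of different systems.

Fix $T>0$. A *lobe* is a bounded, piecewise continuous function $f$ that is positive on an interval $I_f=(\alpha_f,\alpha_f+T)$ and zero elsewhere. Values at jumps are disregarded. Its antiperiodic extension is $\bar f=\sum_j(-1)^jf(\cdot-jT)$.

Write $f\preceq g$ if $\alpha_f\le\alpha_g$ and $g/f$ is nondecreasing on $I_f\cap I_g$. This relation is transitive. If $f\preceq g\preceq h$ and $f\propto h$, then all three lobes are proportional.

For $b\in\mathbb R$, a controller stage maps $f$ to the lobe
$$V_bf(t)=\int_{\alpha_f}^te^{-b(t-s)}f(s)\,ds\qquad(t\in I_f).$$
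For a plant stage, the unique antiperiodic solution of $\dot{\bar F}+b\bar F=\bar f$ is
$$\bar F(t)=\frac1{1+e^{-bT}}\int_{t-T}^te^{-b(t-s)}\bar f(s)\,ds. \tag{6}$$
Since $e^{bt}\bar F$ increases strictly on $I_f$, the function $\bar F$ has exactly one zero $\alpha_F$ in $I_f$, and it is positive on $(\alpha_F,\alpha_F+T)$. Denote this lobe by $L_bf$.

**Lemma 5.2.** *Let $f\preceq g$, let $S$ be $V_b$ or $L_b$, and put $F=Sf$, $G=Sg$.*

*(a) $F\preceq G$, and $F\propto G$ only if $f\propto g$.*

*(b) If $S=L_b$ and $f\not\propto g$, then $\alpha_F<\alpha_G$.*

*(c) If $S=L_b$, $\alpha_f<\alpha_g$, and $\bar f,\bar g$ are continuous, then $F(\cdot-\varepsilon)\preceq G$ for all small $\varepsilon>0$.*

*Proof.* The proportional case is trivial, so assume $f\not\propto g$. For $t\in I_f\cap I_g$, put $c=g(t)/f(t)$. Then $cf-g$ is nonnegative before $t$ and nonpositive after $t$.

For $S=V_b$ this gives $cF(t)\ge G(t)$, so $F\dot G-\dot FG=Fg-fG\ge0$ at $t$. Also, $F\propto G$ would imply $f\propto g$ by differentiation.

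Now let $S=L_b$. For $s\in(t-T,t)$,
$$c\bar f(s)-\bar g(s)=(cf-g)(s)-(cf-g)(s+T)\ge0,$$
and this function is not almost everywhere zero. By (6),
$$c\bar F(t)>\bar G(t). \tag{7}$$
If $\alpha_G\le\alpha_F$, then $t=\alpha_F$ lies in $I_f\cap I_g$ and $\bar F(t)=0\le\bar G(t)$, contrary to (7). This proves (b).

The Wronskian $W=\bar F\dot{\bar G}-\dot{\bar F}\bar G=\bar F\bar g-\bar f\bar G$ is $T$-periodic, and (7) makes it positive on $I_f\cap I_g$. Take $t\in I_F\cap I_G\subset(\alpha_g,\alpha_f+2T)$. If $t<\alpha_f+T$ or $t>\alpha_g+T$, then $t$ or $t-T$ lies in $I_f\cap I_g$, so $W(t)>0$. If $t$ lies strictly between these two values, then $\bar f(t)<0<\bar g(t)$, and again $W(t)>0$. This completes (a).

Under the assumptions of (c), $W(t)>0$ also when $t$ equals one of the two values, because exactly one of $\bar f,\bar g$ vanishes there. Moreover, $\bar F$ and $\bar G$ are $C^1$ with simple zeros. If $I_F\cap I_G$ is nonempty, it follows that $W>0$ on its closure, and this persists under a small shift of $F$. If it is empty, a small shift creates at most a short overlap, on which the shifted $F$ decreases and $G$ increases. $\square$

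Put $S_i=V_{a_i}$ for $i\le r$, and $S_i=L_{a_i}$ for $i>r$.

**Lemma 5.3.** *Let $w$ be the path of a neutral mode, with its sign chosen so that $e>0$ on $(0,T)$. Let $f_0$ be the lobe of $w_0=ke$ on $(0,T)$, and put $f_i=S_if_{i-1}$. Then:*

*(a) $w_i=\bar f_i$, and $kf_n=f_0(\cdot-T)$.*

*(b) $\rho_i=w_i/w_{i-1}$ is strictly increasing on $I_{f_{i-1}}$. In particular, $\dot w_n/w_n$ is decreasing on $(0,T)$.*

*(c) With $\omega=\pi/T$ and $\theta_i=\arg(a_i+\mathrm i\omega)\in(0,\pi)$,*
$$\sum_{i>r}\theta_i<\pi<\sum_{i=1}^n\theta_i . \tag{8}$$

*Proof.* (a) The identities $w_i=\bar f_i$ follow from the definitions. Since $w_0=-kw_n$, it follows that $kf_n=f_0(\cdot-mT)$ for an odd integer $m$. At a generic $t$, the sign of $w_i(t)$ is $(-1)^{\lfloor(t-\alpha_{f_i})/T\rfloor}$. As $0\le\alpha_{f_i}-\alpha_{f_{i-1}}<T$, this gives $Z(w(t))=m$. The mode is slow, so $m=1$.

(b) The function $\rho_i$ is continuous on $I_{f_{i-1}}$, which contains at most one reset instant. Suppose that it takes the same value at two non-reset instants $t<t'$. For a suitable $c>0$, the entries $i-1$ and $i$ of $d=w(\cdot+t'-t)-cw$ vanish at $t$. But $d$ is periodic and $d_n(0)\ne0$, so $Z^-(d)$ is a positive constant. This contradicts Lemma 3.2. Hence $\rho_i$ is strictly monotone.

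For $i>r$, it passes from negative to positive values. For $i\le r$, it is positive, and $1/\rho_i=a_i+\dot w_i/w_i$ is unbounded near $0$ because $w_i(0)=0$. In both cases it is increasing. The last claim follows from $\dot w_n/w_n=1/\rho_n-a_n$ and $T$-periodicity of $\rho_n$.

(c) For a lobe $f$, write
$$\hat f=\int f(t)e^{-\mathrm i\omega t}dt=|\hat f|e^{-\mathrm i\varphi(f)},\qquad\varphi(f)\in\omega I_f .$$
By (a), the increments $\beta_i=\varphi(f_i)-\varphi(f_{i-1})$ sum to $\pi$. For $i>r$, one has $(a_i+\mathrm i\omega)\hat f_i=\hat f_{i-1}$ and $\beta_i\in(-\pi,2\pi)$, so $\beta_i=\theta_i$.

For $i\le r$, integration by parts gives $(a_i+\mathrm i\omega)\hat f_i=\hat f_{i-1}+f_i(T^-)$. The right side has argument in $(-\varphi(f_{i-1}),0)$, and the left side has argument $\theta_i-\varphi(f_i)\in(-\pi,\pi)$. Hence $\beta_i<\theta_i$. Finally, with $t_0=\varphi(f_{i-1})/\omega$, part (b) gives
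$$|\hat f_i|\sin\beta_i=\int_0^Tf_{i-1}(t)\big(\rho_i(t)-\rho_i(t_0)\big)\sin\big(\omega(t-t_0)\big)\,dt>0 .$$
Since $|\beta_i|<\pi$, this shows $\beta_i>0$. Summing proves (8). $\square$

**Proposition 5.4.** *Suppose that the systems with parameters $(a,k)$ and $(a',k')$ have neutral modes with the same $T$. If $a'\ge a$, then $a'=a$ and $k'=k$.*

*Proof.* Use primes for the second system, and put $\epsilon_i=a_i'-a_i\ge0$. There is a lobe $g_i$ such that
$$\bar g_i=\bar f_{i-1}+\epsilon_i\bar f_i,\qquad f_{i-1}\preceq g_i,\qquad S_i'g_i=f_i,$$
and $g_i\propto f_{i-1}$ only if $\epsilon_i=0$.

To see this, take $g_i=f_{i-1}$ if $\epsilon_i=0$. Otherwise $\bar g_i/f_{i-1}=1+\epsilon_i\rho_i$ is strictly increasing on $I_{f_{i-1}}$. For $i\le r$ it is positive, and $I_{g_i}=(0,T)$. For $i>r$ it is positive precisely to the right of some point of $[\alpha_{f_{i-1}},\alpha_{f_i})$, which is taken as $\alpha_{g_i}$. The identity $S_i'g_i=f_i$ then follows from the differential equation for $f_i$.

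The set of $\vartheta$ with $f_0'(\cdot-\vartheta)\preceq f_0$ is closed, contains $-T$, and is bounded above by $0$. Let $\vartheta$ be its maximum, and put $h_i=f_i'(\cdot-\vartheta)$. Apply Lemma 5.2(a) successively to $h_{i-1}\preceq f_{i-1}\preceq g_i$. It gives $h_i\preceq f_i$, with $h_i\propto f_i$ only if $h_{i-1}\propto f_{i-1}$ and $\epsilon_i=0$. By Lemma 5.3(a),
$$k'h_n=h_0(\cdot-T),\qquad kf_n=f_0(\cdot-T). \tag{9}$$

Suppose $h_0\not\propto f_0$. Then $h_i\not\propto f_i$ for every $i$. Stage $n-1$ belongs to the plant, so Lemma 5.2(b) gives $\alpha_{h_{n-1}}<\alpha_{f_{n-1}}\le\alpha_{g_n}$. Both $\bar h_{n-1}$ and $\bar g_n$ are continuous. Lemma 5.2(c) then gives $h_n(\cdot-\varepsilon)\preceq f_n$ for small $\varepsilon>0$. By (9), this contradicts the maximality of $\vartheta$.

Therefore $h_0=cf_0$ for some $c>0$. By (9), $h_n\propto f_n$, so every $\epsilon_i$ is zero. Then $h_n=cf_n$, and (9) gives $k'=k$. $\square$

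### 5.3. The gain margin

From now on $a\ge0$, so all real roots of $\chi$ are negative.

**Lemma 5.5.** *On the parameter set $\{a\ge0,\ k>0\}$, the function $\sigma_1^+=\max\{\sigma_1,0\}$ is continuous and the subset $\{\sigma_1\ge0\}$ is closed.*

*Proof.* Take a convergent sequence of parameters. It suffices to argue along subsequences. If all terms have a slow real mode, so does the limit, since a limit of unit eigenvectors has no zero entries. In this case $\sigma_1=-\infty$ throughout.

Otherwise assume that all terms have slow oscillating modes $z^l$, with $v^l=z^l/\|z^l\|\to v$ and $T^l\to T$. By Lemma 3.3(a), $T\in(0,\infty]$. The limit satisfies $A_Rv=v$, $v_n=0$, $Z^-(v)=1$, and $y(t):=(e^{At}v)_n\ge0$ on $[0,T)$.

If $T<\infty$, then $\mu^l\to\mu\ge0$ and $A_Re^{AT}v=-\mu v$. Since $Z^+(e^{At}v)=1$ for $t>0$, the zeros of $y$ in $(0,T]$ are simple. So $y>0$ on $(0,T)$ and $\mu v_{n-1}>0$. Thus $v/v_{n-1}$ is the slow oscillating mode of the limit, and the exponents converge.

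If $T=\infty$, Lemma 4.1 gives a slow real mode with eigenvalue $\lambda<0$. Hence $\sigma_1=-\infty$ at the limit, and $\dot y/y\to\lambda$. Fix $s$ with $y(s)>0$ and $\dot y(s)/y(s)<\lambda/2$. The same inequalities hold for $y^l(t)=(e^{A_lt}v^l)_n$ when $l$ is large.

By Lemma 5.3(b) and a shift, $\dot y^l/y^l$ decreases. Therefore $y^l(t)\le y^l(s)e^{\lambda(t-s)/2}$ on $[s,T^l]$, and the maximum of $y^l$ on $[T^l-1,T^l]$ tends to zero. The observability Gramians over a unit interval are uniformly positive definite, so $\mu^l\le\|e^{A_lT^l}v^l\|\to0$. The exponents are thus negative for large $l$. Both claims follow. $\square$

If at most one $a_i$ is zero, there is a unique $\omega_b>0$ with $\sum_i\arg(a_i+\mathrm i\omega_b)=\pi$. By the Nyquist criterion, $A$ is then Hurwitz exactly for $k<k_b:=\prod_i|a_i+\mathrm i\omega_b|$.

**Theorem 5.6.** *Let $a\ge0$. There is $k^*\in[0,\infty)$ such that, for every $k>0$ and $0<\tau_m\le\tau^*(a,k)$, the set $\mathcal A_0$ is globally asymptotically stable if and only if $k<k^*$. If $k^*>0$, the slow oscillating mode at $k=k^*$ exists and is neutral. For $k>k^*$, its exponent is positive and strictly increasing in $k$.*

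*If at most one $a_i$ is zero, then*
$$k^*>B(\omega_b)\ge2^{-r}k_b,\qquad B(\omega):=\prod_{i\le r}\sqrt{a_i^2+\omega^2/4}\ \prod_{i>r}\sqrt{a_i^2+\omega^2}. \tag{10}$$

*Proof.* For $a=0$, Condition N fails, so a slow oscillating mode exists. After a shift, (8) gives $p\arg(\sigma_1+\mathrm i\omega)<\pi$, and hence $\sigma_1>0$. For general $a\ge0$, time scaling and Lemma 5.5 now give
$$\sigma_1^+(a,k)=k^{1/n}\sigma_1^+(k^{-1/n}a,1)\to\infty\qquad(k\to\infty).$$

Next, $\sigma_1(a,\cdot)$ takes each value $\sigma\ge0$ at most once. Suppose that it does so at $k$ and $k'$, with reset intervals $T\le T'$. Put $b_i=a_i+\sigma$. Then $b\ge0$, and $b\ne0$ by the first paragraph. With $\kappa=T'/T\ge1$, the systems $(b,k)$ and $(\kappa b,\kappa^nk')$ have neutral modes with the same reset interval. Proposition 5.4 gives $\kappa=1$ and $k=k'$.

A continuous nonnegative function that tends to infinity and takes each positive value at most once is nondecreasing. Hence $\{k:\sigma_1>0\}$ is an interval $(k^*,\infty)$, on which $\sigma_1$ increases strictly. If $k^*>0$, Lemma 5.5 gives $\sigma_1(a,k^*)=0$. The value zero is taken only once, so $\sigma_1<0$ for $k<k^*$. Theorem 5.1 gives the stability claim.

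For (10), take any $k$ with $\sigma_1\ge0$, and shift to $b_i=a_i+\sigma_1\ge a_i$. The right inequality in (8) gives $\omega=\pi/T>\omega_b$. For $i>r$, Parseval's identity for antiperiodic functions gives
$$\|f_{i-1}\|_2^2\ge(b_i^2+\omega^2)\|f_i\|_2^2 .$$
For $i\le r$, Wirtinger's inequality with $f_i(0)=0$ gives, on $(0,T)$,
$$\|f_{i-1}\|_2^2=\|\dot f_i\|_2^2+b_i^2\|f_i\|_2^2+b_if_i(T^-)^2\ge(b_i^2+\omega^2/4)\|f_i\|_2^2 .$$
Multiplying these inequalities yields
$$k=\|f_0\|_2/\|f_n\|_2\ge B(\omega)>B(\omega_b). \tag{11}$$
Thus $k^*>0$, and (11) applies at $k=k^*$ itself. $\square$

For a FORE or a Clegg integrator, under the assumptions of (10), every design with $k\le k_b/2$ therefore remains stable when resetting is switched on with a small enough dwell-time.

### 5.4. Two case studies

**Example 5.7.** Let $R(s)=k/(s+1)$ and $P(s)=1/(s+1)^3$. These are the orders of the chaotic example in [1], but here the angle map has a single fixed point.

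A shift and a time scaling reduce the system to $a=0$, $k=4$. Along the mode, the output is then proportional to
$$y(t)=\cosh t\sin t+\sinh t\cos t+c\sinh t\sin t .$$
The mode conditions $y(T)=0$ and $\ddot y(T)=c\,\dot y(T)$ become
$$\tan T=-\frac4{c^3+2c},\qquad\tanh T=\frac4{c^3-2c}.$$
Numerically, $c\approx2.003$, $T\approx2.821$ and $\mu\approx13.29$. In the original variables, $\sigma_1\approx-1+0.917\,(k/4)^{1/4}$. Hence $k^*\approx5.66$, while $k_b=4$.

For the second case, take a Clegg integrator $K/s$ and the plant $P_p(s)=(1+s/p)^{-p}$. Here $\omega_b=p\tan(\pi/(2p))$, and the critical value of $K$ for the base system tends to $\pi/2$ as $p\to\infty$. The describing function of the controller is $K(1+4\mathrm i/\pi)/(\mathrm i\omega)$. Harmonic balance therefore predicts a critical gain tending to
$$\frac{\pi/2+\arctan(4/\pi)}{\sqrt{1+16/\pi^2}}\approx1.53 .$$

**Proposition 5.8.** *The critical gain $K_p^*$ of this reset loop, in the sense of Theorem 5.6, tends to infinity as $p\to\infty$.*

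*Proof.* Suppose that $K_p^*$ is bounded along a subsequence. By the proof of Theorem 5.6, the neutral modes satisfy $\pi/2<\pi/T_p\le2K_p^*$. So it may be assumed that $T_p\to T>0$ and $K_p^*\to K>0$.

Rescale time so that the reset interval is one. Normalize the errors by $e_p\ge0$ on $(0,1)$ and $\|e_p\|_{L^2(0,1)}=1$. The controls $u_p(t)=K_p^*T_p\int_0^te_p$ are precompact in $L^2(0,1)$, so a subsequence converges to some $u$.

The plant multiplies the $m$-th harmonic by $P_p(\mathrm im\pi/T_p)$. These factors have modulus at most one and converge to $e^{-\mathrm im\pi/T}$. Hence $e_p\to e$ in $L^2$. With antiperiodic extensions understood,
$$e=u(\cdot+1-1/T),\qquad u(t)=KT\int_0^te\quad(0<t<1).$$

Since $e\ge0$ on $(0,1)$ and $e\ne0$, there is $\beta\in[0,1)$ such that $u>0$ exactly on $(\beta,1)+2\mathbb Z$, and $e=0$ almost everywhere on $(0,\beta)$. Up to null sets, $\{e>0\}$ is thus both a translate and a subset of $(\beta,1)+2\mathbb Z$. The translation must belong to $2\mathbb Z$, so $e=u$. Then $u(t)=KT\int_0^tu$ on $(0,1)$, which forces $u=0$. This is a contradiction. $\square$

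## 6. Conclusions

For full reset loops with real poles, no zeros and plant order at least two, the zero-crossing law preserves the sign variation structure of the base system. With a small minimum dwell-time, this excludes chaotic reset intervals and reduces stability to the real base poles and a single mode. When no open-loop pole is positive, there is a gain margin in the classical sense.

The threshold $\tau^*$ is obtained by compactness and is not explicit. Plants with delay and parallel reset structures, such as the Horowitz controller, are not covered. It also remains open whether the factor $2^{-r}$ in (10) can be removed, that is, whether resetting always increases the gain margin in this class.
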